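\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\ERs}{\mathrm{ER}_{\mathrm{split}}}
\newcommand{\Vinf}{V_\infty}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\bfseries SMOTE's measured invalidity has a floor at every sample size:\\
a distribution-free bound and an exact consistency criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Hassanat, Tarawneh and Altarawneh showed that the invalidity of SMOTE tends to a floor $F$ set by class overlap, provided the posterior is continuous. They measure invalidity by a nearest-neighbour vote on withheld data. We prove that this test has a floor at finite sample sizes and for every distribution on $\R^d$. Suppose SMOTE uses $K$ neighbours among $n$ minority points, and the withheld sample contains $s\ge1$ minority points on average. Put $\kappa=Ks/(n-1)$. Then the expected measured invalidity is at least $cF^2/(d\tau_d(1+\kappa))$, where $\tau_d$ is the kissing number and $c>0$ is absolute. For $d\ge2$, $F\le1/4$ and $s$ above a logarithmic threshold, the bound is optimal up to logarithmic factors in $F$, $\tau_d$ and $\kappa$ together. With $d$ fixed and $\kappa$ bounded, the order $F^2$ is exact. We also show that the test converges to $F$ for every distribution if and only if $\kappa$ stays bounded. The lower bound and the convergence persist when an adversary who knows the distribution chooses the direction of every synthetic step.
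\end{abstract}

\section{Introduction}

A bank audits the oversampler behind its fraud model. It has a few hundred confirmed frauds, described by amounts and category codes. It runs SMOTE \cite{chawla} on half of the records and counts how often a synthetic fraud has a legitimate transaction as its nearest neighbour in the other half. This rate is the statistic $\ERs$ of Hassanat, Tarawneh and Altarawneh \cite{source}. How small can the bank expect it to be?

Theorem~1 of \cite{source} gives an answer in the limit. Let $\eta$ be the minority posterior. The validity $V(G)$ of a generator is the mean of $\eta$ over its output, and $\Vinf$ is the mean of $\eta$ over the real minority class. If $\eta$ is continuous, $K$ is fixed and the training sample grows, then the expected invalidity $1-\E V(\mathrm{SMOTE})$ tends to
\[
F:=1-\Vinf\ \ge\ \varepsilon_\infty/2,
\]
where $\varepsilon_\infty$ is the minority mass of $\{\eta<1/2\}$. A second limit, in which the training sample stays fixed and the withheld sample grows, links $V$ to $\ERs$.

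Neither limit describes the bank's audit. Its two samples are finite and of similar size, and its data have no Lebesgue density. Other work on SMOTE leaves the same gap. Sakho et al.\ \cite{sakho} and Kamalov et al.\ \cite{kamalov} prove convergence to the minority law. Ahmad et al.\ \cite{ahmad} obtain a bias bound of order $(K/n)^{1/d}$, up to logarithms, for Lipschitz test functions under a lower bound on the mass of balls. Lyu et al.\ \cite{lyu} and Xia and Klusowski \cite{xia} study the effect of interpolation on risk. A floor derived from an approximation bound is positive only once the sample is large in terms of the unknown distribution.

We prove a floor for the test that needs no such approximation. For every distribution on $\R^d\times\{0,1\}$,
\begin{equation}\label{eq:main}
\E\,\ERs\ \ge\ \frac{c\,F^2}{d\,\tau_d\,(1+\kappa)},\qquad \kappa=\frac{Ks}{n-1}.
\end{equation}
Here $n$ is the number of minority training points, $s\ge1$ is the expected number of withheld minority points, and $\tau_d$ is the kissing number of $\R^d$. The parameter $\kappa$ is roughly the number of withheld minority points in one SMOTE neighbourhood. For an even split it is about $K$.

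Our contributions: \textbf{(i)} the bound \eqref{eq:main}, for SMOTE and for every generator whose steps are no longer than SMOTE's (Theorem~\ref{thm:floor}, \S\ref{sec:floor}); \textbf{(ii)} distributions showing that the square, the kissing number and the factor $1+\kappa$ are all necessary (Theorem~\ref{thm:sharp}, \S\ref{sec:sharp}); \textbf{(iii)} a necessary and sufficient condition for $\ERs$ to converge to the full floor $F$ under every distribution (Theorem~\ref{thm:limit}, \S\ref{sec:limit}); \textbf{(iv)} an extension of the original theorem on $V$ to discontinuous posteriors, and a proof that $V$ has no bound like \eqref{eq:main} (Propositions~\ref{prop:V} and~\ref{prop:noV}).

\section{A floor at every sample size}\label{sec:floor}

\paragraph{Only the length of the step matters.}
SMOTE picks a minority seed $X$, picks one of its $K$ nearest minority neighbours, at distance $R$ say, and moves a uniform fraction $U$ of the way towards it. We call a generator \emph{local} if its output $Z$ satisfies $|Z-X|\le UR$. The direction is unrestricted. It may depend on the majority sample or on the true posterior, though not on the withheld data. Theorem~\ref{thm:floor} holds for all local generators.

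\paragraph{Why the Bayes risk gives no answer.}
The total error of a nearest-neighbour rule is always at least the Bayes risk. The test, however, counts errors of only one kind, and a rule can make few of those by making many of the other kind. The classical limits \cite{coverhart,stone,devroye} identify the error only asymptotically, and for queries drawn from the data law. Synthetic queries need not even lie in its support.

\paragraph{The mechanism.}
Overlap means that a part $\nu$ of the minority law, of mass $F$, is matched by majority mass at the same locations. A synthetic point seeded in $\nu$ avoids a majority vote only if other minority mass lies closer to it and shields it. We show that one location can shield only $O(\tau_d)$ separate groups of seeds, even after the seeds have taken short steps. The minority law has total mass one, so it cannot shield all of $\nu$ well.

\section{The floor is quadratic in the overlap}\label{sec:sharp}

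\paragraph{Matching examples.}
Let $d\ge2$, $F\le1/4$ and $s\ge L:=4\log(\tau_d(1+\kappa)/F^2)$. Theorems~\ref{thm:floor} and~\ref{thm:sharp} give
\begin{equation}\label{eq:two}
\frac{cF^2}{d\tau_d(1+\kappa)}\ \le\ \inf_{P:\,1-\Vinf(P)=F}\E\,\ERs(\mathrm{SMOTE})
\ \le\ CF^2\min\Big\{1,\frac{L^2}{\tau_d(1+\kappa)}\Big\}.
\end{equation}
For fixed $d$ and bounded $\kappa$, both sides have order $F^2$. Since $\tau_d$ grows exponentially in $d$ (see \cite{jjp}), we have $d=O(L)$. The two sides therefore always agree within a factor $O(L^3)$.

\paragraph{The test can be biased downward.}
The experiments of \cite{source} found that a small withheld sample inflates $\ERs$. The opposite can also happen, however large the sample. In high dimension there are distributions with $F=1/4$ whose expected score is exponentially small in $d$.

\section{When the test reaches the full floor}\label{sec:limit}

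\paragraph{An exact criterion.}
The distributions behind \eqref{eq:two} depend on the sample size. Now fix the distribution and let the withheld sample grow. If $\kappa$ stays bounded, then $\ERs\to F$ in $L^1$ for every distribution and every local generator (Theorem~\ref{thm:limit}). No density, continuity or support condition is needed. If $\kappa$ is unbounded, there is a single distribution on the line whose floor is nearly the largest possible, and on which SMOTE's score tends to zero along a subsequence. For an even split, the criterion is thus that $K$ stays bounded. The condition $K/n\to0$, which suffices for convergence in law \cite{sakho}, is not enough.

\paragraph{Population validity.}
For $V$ itself, $K/n\to0$ does suffice, and continuity of $\eta$ is needed only on the singular continuous part of the minority law (Proposition~\ref{prop:V}). This contains the theorem of \cite{source}. At any fixed $n$, however, $V(\mathrm{SMOTE})$ can be close to one under almost complete overlap, even with smooth densities (Proposition~\ref{prop:noV}). This is why \eqref{eq:main} concerns the test.

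\section{Scope and limitations}

\paragraph{The protocol.}
We use Euclidean distance and an i.i.d.\ withheld sample, the sampling model of Proposition~$0'$ in \cite{source}. The experiments there use class-stratified splits and a different default distance, which we do not analyse. Seeds are uniform, so methods that select or reject points by their labels are not covered.

\paragraph{The size of the bound.}
Inequality \eqref{eq:main} bounds an expectation. It is numerically small unless $d$ is small, as any distribution-free bound must be by \eqref{eq:two}. We do not determine the logarithmic factors in \eqref{eq:two}, and we make no sharpness claim for $d=1$. Information gain, the other criterion of \cite{source}, is not treated.

\section{Discussion}

The floor of \cite{source} is described there as independent of sample size because it is a limit. For the test, there are two floors to distinguish. One holds uniformly over distributions at finite sample sizes and has order $F^2$ for fixed $d\ge2$ and bounded $\kappa$. The other is $F$ itself, and every distribution eventually reaches it when $\kappa$ is bounded. An audit that increases $K$ with $n$, or withholds far more data than it trains on, should report $\kappa$. When $\kappa$ is large, a low score may only reflect synthetic points falling into gaps between the real ones.

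\section*{Methods}

\emph{Formal statements and complete proofs follow in the Supplementary Information.}

\paragraph{Origins of the tools.}
The covering by cones and the approximation by continuous functions are due to Stone \cite{stone}. See \cite{dgl} for these and for tie-breaking by random marks. That the kissing number controls how many points share a nearest neighbour is classical \cite{zeger,mttv}. Lemmas~\ref{lem:kiss} and~\ref{lem:cone} extend these geometric facts to displaced queries. Applying an extremal graph bound to an i.i.d.\ sample is an idea of Katona \cite{katona}. Lemma~\ref{lem:code} is an instance of the standard projection method for spherical codes \cite{kl,bargmusin}.

\clearpage
\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large\bfseries Supplementary Information\end{center}

\section{Formal framework}

\paragraph{Setup.}
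Let $P$ be any Borel law on $\R^d\times\{0,1\}$, with priors $0<\pi_1\le\pi_0$ and class laws $\mu_1,\mu_0$. Put $\mu=\pi_1\mu_1+\pi_0\mu_0$. Let $\eta:\R^d\to[0,1]$ be a Borel version of $\pi_1\,d\mu_1/d\mu$, and let $F=1-\Vinf=\int(1-\eta)\,d\mu_1$. Jensen's inequality gives $\int\eta\,d\mu_1=\pi_1^{-1}\int\eta^2d\mu\ge\pi_1$, and likewise $\int(1-\eta)\,d\mu_0\ge\pi_0$. Hence
\begin{equation}\label{eq:range}
F\le\pi_0\quad\text{always},\qquad F\ge(1-\beta)\pi_0\quad\text{if }\mu_1\ge(1-\beta)\mu_0 .
\end{equation}
The ball $B(x,t)$ is open, and $B(x,0)=\emptyset$. Let $A(d,\alpha)$ be the largest number of unit vectors in $\R^d$ with pairwise inner products at most $\alpha$. Thus $\tau_d=A(d,1/2)$.

\begin{definition}[local generator]
The training data $\D$ include i.i.d.\ points $X_1,\dots,X_n$ of law $\mu_1$, and $1\le K<n$. Draw $I,J,U$ uniformly from $\{1,\dots,n\}$, $\{1,\dots,K\}$ and $[0,1]$, independently of each other and of $\D$. Put $X=X_I$. Let $X'$ be the $J$th nearest to $X$ of the other $X_i$, with ties broken at random, and put $R=|X'-X|$. We call $X$ and $X'$ the parents. A generator is \emph{local} if its output $Z$, a measurable function of $\D$, these draws and any further independent randomness, satisfies $|Z-X|\le UR$. The function may depend on $P$. SMOTE is $Z=X+U(X'-X)$. The validity is $V=\E[\eta(Z)\mid\D]$.
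\end{definition}

\begin{definition}[withheld-data test]
The reference sample $(W_j,Y_j)_{j\le r}$ is i.i.d.\ from $P$ and independent of everything above. For each query $z$, give its points fresh independent uniform marks $\xi_j\in[0,1]$. Order marked points $(w,\xi)$ lexicographically by $(|w-z|,\xi)$. The first reference point casts its label as the vote. Let $W$ be its location when the query is $Z$, and set
\[
\ERs=\P\big(\text{the vote at $Z$ is }0\ \big|\ \D,(W_j,Y_j)_{j\le r}\big),
\qquad s=\pi_1r,\qquad \kappa=\frac{Ks}{n-1}.
\]
\end{definition}

The observed rate over $m$ conditionally independent synthetic points has the same mean as $\ERs$ and differs from it by at most $1/(2\sqrt m)$ in $L^2$. Write $q(z)$ for the probability that the vote at $z$ is $0$, so that $\E\,\ERs=\E q(Z)$.

For a finite measure $\lambda$ on $\R^d$, put $\bar\lambda=\lambda\otimes\Leb_{[0,1]}$ and
\[
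H^\lambda_z(w,\xi)=\lambda\big(B(z,|w-z|)\big)+\xi\,\lambda\{w':|w'-z|=|w-z|\}.
\]
This is the $\bar\lambda$-mass preceding $(w,\xi)$ in the order at $z$. It is nondecreasing along that order. By the randomised probability integral transform, $\bar\lambda\{H_z^\lambda\le t\}=t$ for $0\le t\le\lambda(\R^d)$.

\begin{lemma}[the second parent]\label{lem:parent}
Conditionally on $X=x$, the following hold.
\begin{itemize}
\item[(a)] $\P(X'\in S)\le(n-1)\mu_1(S)/K$ for every Borel set $S$.
\item[(b)] If $\mu_1(S_1)>0$ and every point of $S_1$ is strictly closer to $x$ than every point of $S_2$, then $\P(X'\in S_2)\le\mu_1(S_2)/\mu_1(S_1)$.
\item[(c)] $\P(X'\notin S)\le e^{-(n-1)\mu_1(S)/K}$ for every open or closed ball $S$ centred at $x$.
\item[(d)] $\P(\mu_1(B(x,R))>a)\le e^{-(n-1)a/K}$ for $0<a\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
The density of $X'$ with respect to $\mu_1$ at $y$ is $(n-1)/K$ times the probability that a sample point placed at $y$ has rank at most $K$. It is therefore at most $(n-1)/K$ and nonincreasing in $|y-x|$. This gives (a). It also gives (b), since the density is at most $1/\mu_1(S_1)$ on $S_2$.

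For (c), let $N\sim\mathrm{Bin}(n-1,\mu_1(S))$ count the other sample points in $S$. Then
\[
\P(J>N)=\E(1-N/K)_+\le\E(1-1/K)^N=(1-\mu_1(S)/K)^{n-1}.
\]
For (d), the set $\{y:\mu_1(B(x,|y-x|))\le a\}$ is either $\R^d$ or a closed ball about $x$ of mass at least $a$. Apply (c).
\end{proof}

If $K/n\to0$, part (c) shows that $R\to0$ in probability given $X=x$, for every $x$ in the support of $\mu_1$. It also shows that $\P(R=0\mid X=x)\to1$ for every atom $x$.

\section{The finite-sample floor}

\begin{lemma}[one location shields few seeds]\label{lem:kiss}
Let $\Lambda$ be a finite measure on pairs $(x,z)\in\R^d\times\R^d$ with first marginal $\nu$. Let $0\le\delta<1/2$ and $A=A(d,\frac12+\delta)$. For every $y\in\R^d$ and $t>0$,
\[
\Lambda\big\{(x,z):\ x\ne y,\ |z-x|\le\delta|x-y|,\ \nu(B(z,|z-y|))\le t\big\}\le4At .
\]
\end{lemma}

\begin{proof}
Take $y=0$, call the set $E$, and assume $\Lambda(E)>0$. Draw $2A$ independent pairs $(x_i,z_i)$ from the normalised restriction of $\Lambda$ to $E$. For $i\ne k$, draw an arrow $i\to k$ if $x_k\in B(z_i,|z_i|)$. Each arrow has probability at most $t/\Lambda(E)$.

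Among any $A+1$ of the pairs, two satisfy $x_i\cdot x_k>(\frac12+\delta)|x_i||x_k|$. Label them so that $|x_k|\le|x_i|$. Then
\[
z_i\cdot x_k\ge x_i\cdot x_k-\delta|x_i||x_k|>\tfrac12|x_k|^2 ,
\]
which says that $i\to k$. There are therefore always at least $A$ arrows: otherwise, deleting one end of each would leave at least $A+1$ pairs with no arrow. Taking expectations gives $A\le(2A)^2t/\Lambda(E)$.
\end{proof}

\begin{lemma}[stability of the kissing number]\label{lem:code}
There is an absolute constant $C_0$ such that, for every $d\ge2$, the space $\R^{d-1}$ contains $T\ge A(d,\frac12+\frac1{4d})/C_0$ unit vectors with pairwise inner products strictly below $\frac12$. In particular $T\ge\tau_d/C_0$ and $A(d,\frac12+\frac1{4d})\le C_0\tau_d$.
\end{lemma}

\begin{proof}
Let $v$ be a unit vector and let $u$ be uniform on the unit sphere. The probability that $1\le\sqrt d\,v\cdot u\le1.2$ is positive for each $d\ge2$ and has a positive Gaussian limit. It is thus at least some absolute $1/C_0$. By averaging, some $u$ places at least a fraction $1/C_0$ of an optimal code in this band. The projections $v',w'$ onto $u^\perp$ of two such code vectors satisfy
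\[
v'\cdot w'\le\tfrac12+\tfrac1{4d}-\tfrac1d<\tfrac12\big(1-\tfrac{1.44}d\big)\le\tfrac12|v'||w'| .
\]
Normalise the projections. The last assertions follow from $T\le\tau_d\le A(d,\frac12+\frac1{4d})$.
\end{proof}

\begin{theorem}[distribution-free floor]\label{thm:floor}
For every $d\ge1$, every $P$, every local generator, all $1\le K<n$, every $r$ with $s\ge1$ and every $\delta\in(0,\frac12)$,
\[
\E\,\ERs\ \ge\ \frac{\delta F^2}{220\,A(d,\frac12+\delta)\,(1+4\kappa)} .
\]
In particular, \eqref{eq:main} holds with an absolute constant $c>0$.
\end{theorem}

\begin{proof}
Assume $F>0$ and write $A=A(d,\frac12+\delta)$. The measure $d\nu=(1-\eta)\,d\mu_1$ has mass $F$. Since $\pi_1\,d\nu=\eta(1-\eta)\,d\mu$, it satisfies
\begin{equation}\label{eq:nu}
\nu\le\mu_1,\qquad \pi_1\nu\le\pi_0\mu_0 .
\end{equation}

\emph{Short steps.} Let $G=\{U\le\delta,\ \mu_1(B(X,R))\le1/(4s)\}$. Lemma~\ref{lem:parent}(d) gives
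\[
\P(G\mid X)\ge\delta\big(1-e^{-1/(4\kappa)}\big)\ge\frac{\delta}{1+4\kappa}=:p .
\]
Define $\Lambda(dx,dz)=\nu(dx)\,\P(Z\in dz\mid X=x,G)$. Its first marginal is $\nu$, and $\nu\le\mu_1$ implies
\begin{equation}\label{eq:toLambda}
\E\,\ERs\ge p\int q(z)\,\Lambda(dx,dz).
\end{equation}

\emph{Little minority mass comes first.} Put $t=F/(40As)$ and $S_z=\{H^\nu_z\le t\}$. This is an initial segment of the order at $z$, and $\bar\nu(S_z)=t$. Let
\[
M(x,z)=\bar\mu_1\{(y,\xi)\in S_z:\ |z-x|\le\delta|x-y|\}.
\]
On $G$, every $y$ with $\delta|X-y|<|Z-X|$ lies in $B(X,R)$. Hence $\bar\mu_1(S_z)\le1/(4s)+M(x,z)$ for $\Lambda$-almost all $(x,z)$.

To bound $\int M\,d\Lambda$, fix $y$ and integrate first over $\xi$ and $(x,z)$. Membership $(y,\xi)\in S_z$ forces both $\nu(B(z,|z-y|))\le t$ and $\xi\,\nu(\{y\})\le t$. By the first inequality and Lemma~\ref{lem:kiss}, pairs with $x\ne y$ contribute at most $4At$. Pairs with $x=y$ have $\Lambda$-mass $\nu(\{y\})$, so by the second inequality they contribute at most $t$. Thus
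\[
\int M\,d\Lambda\le5At=\frac F{8s}.
\]
By Markov's inequality, $M\le1/(4s)$ on a set of $\Lambda$-mass at least $F/2$. Almost everywhere on that set, $\bar\mu_1(S_z)\le1/(2s)$.

\emph{The vote.} Fix such a $z$ and put $b=\pi_1\bar\mu_1(S_z)$. Then $b+\pi_1t\le1/r$. The vote is $0$ whenever $S_z$ contains a majority reference point and no minority reference point. By \eqref{eq:nu}, $\pi_0\bar\mu_0(S_z)\ge\pi_1t$. Therefore
\[
q(z)\ge(1-b)^r-(1-b-\pi_1t)^r\ge r\pi_1t\,(1-1/r)^{r-1}\ge\frac{st}e=\frac F{40eA}.
\]
Now \eqref{eq:toLambda} gives $\E\,\ERs\ge pF^2/(80eA)$, and $80e<220$.

For \eqref{eq:main}, take $\delta=1/(4d)$ and apply Lemma~\ref{lem:code}. When $d=1$, use $A(1,\frac34)=2=\tau_1$.
\end{proof}

\noindent\emph{Remark (real minority queries).} If $Z=X$, the proof works with $\delta=0$, $G$ the whole space and $p=1$. So the false-negative rate of the 1-nearest-neighbour rule is at least $F^2/(220\tau_d)$ for every distribution, as soon as $s\ge1$.

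\section{Sharpness of the floor}

\begin{theorem}[matching distributions]\label{thm:sharp}
There is an absolute constant $C$ with the following property. Let $d\ge2$, $0<\pi_1\le\frac12$, $0<F\le\frac14$ and $1\le K<n$. Suppose that $s\ge L=4\log(\tau_d(1+\kappa)/F^2)$. Then some $P$ with prior $\pi_1$ and floor $F$ satisfies
\[
\E\,\ERs(\mathrm{SMOTE})\le CF^2\min\Big\{1,\frac{L^2}{\tau_d(1+\kappa)}\Big\}.
\]
\end{theorem}

\begin{proof}
We give one construction for each term of the minimum. In both, $\mu_1$ is carried by finitely many sites. \emph{Pure} sites have $\eta=1$ and total $\mu_1$-mass $1-2F$. \emph{Mixed} sites have $\eta=\frac12$ and total $\mu_1$-mass $2F$. The floor is then $F$. The remaining majority probability $\pi_0-2F\pi_1$ is placed at one remote point, whose distance from the convex hull of the sites exceeds the diameter of that hull.

A site is \emph{empty} if no reference point lies on it. The remote point votes only if every site is empty. A site of $\mu_1$-mass $m$ is empty with probability at most $e^{-sm}$. If it is mixed, it holds a majority reference point with probability at most $sm$.

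\medskip\emph{First construction: clusters.} Let $M=\lfloor s/L\rfloor$, so that $L\le s/M\le2L$. Let $e_1$ be the first coordinate vector, and take $v_1,\dots,v_T\in e_1^\perp$ from Lemma~\ref{lem:code}. Choose $\sigma\in(0,\frac12)$ with $1+\sigma^2<|v_i-v_k|^2$ for all $i\ne k$, and let $\Delta\ge3$. Cluster $j\in\{1,\dots,M\}$ consists of
\begin{itemize}
\item two pure sites $(j\Delta\pm\sigma)e_1$, each of mass $(1-2F)/(2M)\ge1/(4M)$;
\item $T$ mixed sites $j\Delta e_1+v_i$, each of mass $2F/(MT)$.
\end{itemize}
A given pure site is empty with probability at most $e^{-L/4}$.

Suppose the parents lie in different clusters. Given the parents, the first coordinate of $Z$ is uniform on an interval of length at least $\Delta-1$. Let $a$ be its distance from $\{\Delta,\dots,M\Delta\}$. Then $a>1/\sigma$ except with probability at most $2M/(\sigma(\Delta-1))$. When $a>1/\sigma$, some pure site has squared distance at most $(a-\sigma)^2+1<a^2$ from $Z$, while every mixed site has squared distance at least $a^2$. Hence $q(Z)\le e^{-L/4}$.

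Suppose instead that the parents lie in the same cluster. Let $g$ be a pure site of that cluster, and let $w$ be any mixed site that is not a parent. Each parent is strictly closer to $g$ than to $w$. For a pure parent this follows from $2\sigma<1$, and for a mixed parent from the choice of $\sigma$ and $\Delta$. The points strictly closer to $g$ than to $w$ form a half-space, so $Z$ is one of them. A majority vote thus requires that $g$ be empty or that a mixed parent site hold a majority reference point. This gives
\[
q(Z)\le e^{-L/4}+\frac{8FL}T\,\one\{\text{some parent is mixed}\}.
\]

Put $b=(n-1)/(KM)\le2L/\kappa$. By Lemma~\ref{lem:parent}(a), the probability that $X$ is mixed and $X'$ is in its cluster is at most $2F\min\{1,b\}$. By parts (a) and (b), the probability that $X$ is pure and $X'$ is a mixed site of its cluster is at most $\min\{2Fb,2F/(1-2F)\}$. The sum is at most $6F\min\{1,b\}\le24FL/(1+\kappa)$. Altogether,
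\[
\E\,\ERs\le e^{-L/4}+\frac{192F^2L^2}{T(1+\kappa)}+\frac{2M}{\sigma(\Delta-1)} .
\]
Here $e^{-L/4}=F^2/(\tau_d(1+\kappa))$ and $T\ge\tau_d/C_0$. A large $\Delta$ gives the second term of the minimum.

\medskip\emph{Second construction: a chain of scales.} Work in a plane of $\R^d$. Let $M=\lfloor s\rfloor$ and let $\lambda$ be large. For $1\le i,j\le M$ put
\[
w_j=\lambda^{2j}\,(1,\ j),\qquad g_i=\lambda^{2i-1}\,(\tfrac12-i,\ 1),
\]
so that $w_j\cdot g_i=\lambda^{2j+2i-1}(j-i+\frac12)$. Each $w_j$ is mixed, of mass $2F/M$. The origin is pure, of mass $\frac14$. Each $g_i$ is pure, of mass $(\frac34-2F)/M\ge1/(4M)$.

Compare distances from $z$ through the score $\psi_z(w)=2z\cdot w-|w|^2$. Closer sites have higher scores, and the origin has score zero. Restrict to $U\in[F^2,1-F^2]$. Unless both parents are the origin, $Z=\theta h+O(|h|/\lambda)$, where $h$ is the parent with the highest power of $\lambda$ and $F^2\le\theta\le1$. The error is uniform over $U$ and the finitely many pairs of parents. For large $\lambda$ we therefore have two cases.
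\begin{itemize}
\item If $h=g_i$, then $\psi_Z(w_k)<0$ for every $k$. For $k<i$ the inner product is negative, and for $k\ge i$ the term $|w_k|^2$ dominates. The same conclusion holds if $Z=0$.
\item If $h=w_j$, then $\psi_Z(w_k)<0$ for $k>j$. For $k<i\le j$, the score $\psi_Z(g_i)$ is positive and of order $\lambda^{2j+2i-1}$, while $\psi_Z(w_k)=O(\lambda^{2j+2k})$. So $g_i$ is strictly closer to $Z$ than $w_k$ is.
\end{itemize}
In the first case, a majority vote requires an empty origin, so $q(Z)\le e^{-s/4}$. In the second, it requires either an empty origin or some $k\le j$ such that $w_k$ holds a majority point and $g_{k+1},\dots,g_j$ are empty. A union bound over $k$ and over the index of that majority point gives
\begin{align*}
q(Z)&\le e^{-s/4}+\sum_{k\le j}\frac{2Fs}M\Big(1-\frac{\pi_1(j-k)}{4M}\Big)^{r-1}\\
&\le e^{-s/4}+4F\sum_{m\ge0}e^{-m/8}\ \le\ e^{-s/4}+36F .
\end{align*}
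We used $1\le s/M\le2$ and $r-1\ge r/2$.

The first case, with equal parents, also shows that every pure site is strictly closer to the origin than to any mixed site. By Lemma~\ref{lem:parent}(b), a pure seed has a mixed second parent with probability at most $8F$. Some parent is therefore mixed with probability at most $10F$. Adding the excluded values of $U$, we obtain
\[
\E\,\ERs\le2F^2+e^{-s/4}+360F^2\le363F^2 .\qedhere
\]
\end{proof}

\section{Convergence to the full floor}

Lemma~\ref{lem:kiss} handles short steps. The limit theorem needs steps that come arbitrarily close to the boundary of $B(X,R)$. For these we use the ball about the seed together with the ball about the query.

\begin{lemma}[two balls cover a cone]\label{lem:cone}
For each $\theta\in(0,1)$ there is $N=N(d,\theta)$ with the following property. Fix $y\in\R^d$ and $a,t\ge0$. Let $E$ be the set of $x\ne y$ for which some $z\in\R^d$ and $\rho\ge0$ satisfy
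\[
|z-x|\le\theta\rho,\qquad \mu_1(B(x,\rho))\le a,\qquad \mu_1(B(z,|z-y|))\le t .
\]
Then $E$ is contained in a Borel set of $\mu_1$-mass at most $N(a+t)$.
\end{lemma}

\begin{proof}
Take $y=0$ and $\gamma=(1-\theta)/3$. Partition the unit sphere into $N$ Borel sets of diameter at most $\gamma$. Let $Q$ be the cone over one of them, without its apex. We claim that for $x\in E\cap Q$, with witnesses $z$ and $\rho$,
\begin{equation}\label{eq:cover}
\{w\in Q:|w|\le|x|\}\subset B(x,\rho)\cup B(z,|z|).
\end{equation}
Rescale so that $|x|=1$, and write $w=\lambda v$ with $|v|=1$ and $0<\lambda\le1$. If $w\notin B(x,\rho)$, then $\rho\le|w-x|\le1-\lambda+\lambda\gamma$. Hence
\[
z\cdot v\ge x\cdot v-\theta\rho\ge1-\gamma^2/2-\theta(1-\lambda+\lambda\gamma)>\lambda/2 .
\]
The last inequality is affine in $\lambda$. It holds at $\lambda=0$ because $\gamma^2/2<1-\theta$, and at $\lambda=1$ because $\gamma\le\frac13$. It follows that $|w-z|<|z|$, which proves \eqref{eq:cover}.

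The sets on the left of \eqref{eq:cover} have mass at most $a+t$ and increase with $|x|$. Their union over $x\in E\cap Q$ is a Borel set of mass at most $a+t$ containing $E\cap Q$. Sum over the cones.
\end{proof}

\begin{theorem}[exact criterion]\label{thm:limit}
Fix $d\ge1$ and $\pi_1\in(0,\frac12]$. Consider any sequence of triples $(n,K,r)$ with $1\le K<n$ and $r\to\infty$.
\begin{itemize}
\item[(a)] If $\kappa$ is bounded, then $\E|\ERs-F|\to0$ for every $P$ with prior $\pi_1$ and every sequence of local generators.
\item[(b)] If $\kappa$ is unbounded, then for each $\beta\in(0,1)$ there is a $P$ with prior $\pi_1$ and $F\ge(1-\beta)\pi_0$ such that $\liminf\E\,\ERs(\mathrm{SMOTE})=0$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
Since $K/(n-1)=\kappa/s\to0$, we have $R\to0$ in probability. The seed lies in the support of $\mu$ almost surely. Therefore
\begin{equation}\label{eq:close}
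|W-X|\le2|Z-X|+\min_j|W_j-X|\to0\quad\text{in probability.}
\end{equation}

\emph{The law of the voter.} Fix $\theta\in(0,1)$ and $\ell>0$. Put $a=\ell K/(n-1)$ and $G=\{U\le\theta,\ \mu_1(B(X,R))\le a\}$. Eventually $a\le1$, and then $\P(G^c)\le1-\theta+e^{-\ell}$ by Lemma~\ref{lem:parent}(d). For Borel $h\ge0$, conditioning on the voting point gives
\[
\E[h(W)\one_G]=\int h(y)\left\{\int_0^1r\,\E\Big[\one_G\big(1-H^\mu_Z(y,\xi)\big)^{r-1}\Big]d\xi\right\}\mu(dy).
\]
We bound the expression in braces for fixed $y$. The event $X=y$ matters only if $y$ is an atom. Since $H^\mu_Z(y,\xi)\ge\xi\mu(\{y\})$, it then contributes at most $\mu_1(\{y\})/\mu(\{y\})\le1/\pi_1$.

On $X\ne y$, use $H^\mu_Z(y,\xi)\ge\pi_1T_y$, where $T_y=\mu_1(B(Z,|Z-y|))$. Lemma~\ref{lem:cone} gives $\P(G,\,X\ne y,\,T_y\le t)\le N(a+t)$. Put $\varphi(t)=r(1-\pi_1t)^{r-1}$. For $r\ge2$ this contribution is at most
\[
\int_0^{1/\pi_1}\big(-\varphi'(t)\big)N(a+t)\,dt=N\Big(ar+\frac1{\pi_1}\Big)=\frac{N(1+\ell\kappa)}{\pi_1}.
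\]
As $\kappa$ is bounded, there is a constant $C_1$, the same along the whole sequence, such that
\begin{equation}\label{eq:stone}
\E[h(W)\one_G]\le C_1\int h\,d\mu .
\end{equation}

\emph{The posterior at the voter.} Let $\tilde\eta$ be continuous with compact support. By \eqref{eq:close}, $\E|\tilde\eta(W)-\tilde\eta(X)|\to0$. Apply \eqref{eq:stone} to $h=|\eta-\tilde\eta|$ and use $\mu_1\le\mu/\pi_1$. This gives
\[
\limsup\E|\eta(W)-\eta(X)|\le1-\theta+e^{-\ell}+(C_1+\pi_1^{-1})\|\eta-\tilde\eta\|_{L^1(\mu)} .
\]
Such $\tilde\eta$ are dense in $L^1(\mu)$. Let $\tilde\eta\to\eta$ first, and then let $\theta\to1$ and $\ell\to\infty$. We obtain
\begin{equation}\label{eq:eta}
\E|\eta(W)-\eta(X)|\to0 .
\end{equation}

\emph{The labels.} Let $p_j$ be the probability that point $j$ votes, given $\D$ and the reference locations. Then $\ERs=\sum_jp_j(1-Y_j)$. By \eqref{eq:eta} and the conditional Jensen inequality,
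\[
\sum_jp_j\eta(W_j)-\frac1n\sum_i\eta(X_i)\to0\quad\text{in }L^1,
\]
and the second average tends to $\Vinf$ in $L^1$. The labels are independent given $\D$ and the locations, so
\[
\E\Big(\sum_jp_j\big(Y_j-\eta(W_j)\big)\Big)^2\le\E\sum_jp_j^2 .
\]
The right side is the probability of a \emph{collision}: two conditionally independent synthetic points, with independent marks, have the same voter. It remains to show that this probability tends to zero.

The joint law of the two seeds $(X,\tilde X)$ is within $1/n$ of $\mu_1\otimes\mu_1$ in total variation. By \eqref{eq:close}, the probability of a collision with $X\ne\tilde X$ has upper limit at most $(\mu_1\otimes\mu_1)\{0<|x-\tilde x|\le\varepsilon\}$ for every $\varepsilon>0$. It therefore tends to zero. The probability that the seeds coincide at a point that is not an atom is at most $1/n$.

Finally, condition on $X=x$ for an atom $x$. Then $Z=x$ with probability tending to one, and the number $N_x$ of reference points at $x$ tends to infinity in probability. When $Z=x$ and $N_x\ge1$, the voter is uniform among these points, so a collision has conditional probability at most $1/N_x$. Dominated convergence over the atoms completes the proof.
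\end{proof}

\begin{proof}[Proof of (b)]
We work on a line in $\R^d$ and build a Cantor set. Level $0$ is one interval, so $M_0=1$. Suppose the $M_{k-1}$ intervals of level $k-1$ are given. Choose a later triple of the sequence with $\kappa\ge8^k$ and $s\ge2\cdot4^kM_{k-1}$. For this triple put $M_k=M_{k-1}\lfloor s/(4^kM_{k-1})\rfloor$. Then
\begin{equation}\label{eq:levels}
4^k\le\frac s{M_k}\le2\cdot4^k,\qquad \frac{n-1}{KM_k}=\frac s{\kappa M_k}\le2^{1-k}.
\end{equation}
Place $M_k/M_{k-1}$ disjoint closed intervals in the interior of each interval of level $k-1$. These form level $k$. The \emph{cells} of level $k$ are these intervals and the individual endpoints of levels $1,\dots,k-1$. Shrink the new intervals about their centres until their total length is at most $2^{-k}$ times the least distance between two cells.

Let $\mu_0$ be the probability measure that gives mass $1/M_k$ to every interval of level $k$, for all $k$. Its support lies in the interiors of the intervals of each level. Let $\gamma_k$ be uniform on the $2M_k$ endpoints of level $k$, and put
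\[
\mu_1=(1-\beta)\mu_0+\beta\sum_{k\ge1}2^{-k}\gamma_k .
\]
By \eqref{eq:range}, $F\ge(1-\beta)\pi_0$.

Run SMOTE and the test with the $k$th chosen triple. Both parents lie in cells of level $k$. The intervals of that level have equal $\mu_1$-mass, which is at most $1/M_k$. By Lemma~\ref{lem:parent}(a) and \eqref{eq:levels}, the parents share an interval with probability at most $2^{1-k}$. If they share a one-point cell, then $Z$ lies in no interval of level $k$. If they lie in different cells, then $Z$ lies in such an interval with conditional probability at most $2^{-k}$.

When $Z$ lies outside these intervals, some endpoint of level $k$ is strictly closer to it than the whole support of $\mu_0$. That endpoint has $\mu_1$-mass $\beta2^{-k}/(2M_k)$. By \eqref{eq:levels}, it holds no reference point with probability at most $\exp(-\beta2^{k-1})$. Otherwise the vote is $1$. Hence
\[
\E\,\ERs\le3\cdot2^{-k}+\exp(-\beta2^{k-1})\to0 .\qedhere
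\]
\end{proof}

\section{Population validity}

\begin{proposition}[the limit for discontinuous posteriors]\label{prop:V}
Suppose $\eta$ is continuous at almost every point with respect to the singular continuous part of $\mu_1$. If $K/n\to0$, then $\E|V(\mathrm{SMOTE})-\Vinf|\to0$.
\end{proposition}

The hypothesis holds for every continuous $\eta$. It holds for every Borel $\eta$ if $\mu_1$ has a Lebesgue density. For densities of bounded support, convergence of $\E V$ also follows from the setwise convergence in \cite[Theorem~3.2]{sakho}.

\begin{proof}
By the law of large numbers and dominated convergence, it suffices to show that $\E[\,|\eta(Z)-\eta(x)|\mid X=x]\to0$ for $\mu_1$-almost every $x$. Lemma~\ref{lem:parent}(c) gives this at atoms and at continuity points of $\eta$ in the support of $\mu_1$.

Let $f$ be the density of the absolutely continuous part of $\mu_1$. For almost every $x$ with respect to that part, $f(x)>0$, $x$ is a Lebesgue point of $\eta$, and $|\mu_1-f(x)\Leb|(B)=o(\Leb(B))$ as balls $B$ centred at $x$ shrink. Fix such an $x$ and fix $\ell>0$. Let $B_n$ be the ball about $x$ of volume $\ell K/(n-1)$. Lemma~\ref{lem:parent}(c) gives $\P(X'\notin B_n\mid X=x)\le e^{-\ell f(x)}+o(1)$. For each $u\in(0,1]$, Lemma~\ref{lem:parent}(a) gives
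\begin{multline*}
\E\big[\,|\eta(Z)-\eta(x)|\,\one\{X'\in B_n\}\ \big|\ X=x,\ U=u\big]\\
\le\frac{\ell}{\Leb(B_n)}\int_{B_n}|\eta(x+u(y-x))-\eta(x)|\,\mu_1(dy).
\end{multline*}
The right side tends to zero by the choice of $x$. Integrate the left side over $u$, and then let $\ell\to\infty$.
\end{proof}

\begin{proposition}[no finite-sample floor for $V$]\label{prop:noV}
For all $d\ge1$, $1\le K<n$, $\pi_1\in(0,\frac12]$ and $\beta\in(0,1)$, there is a $P$ with prior $\pi_1$, smooth densities and smooth posterior such that $F\ge(1-\beta)\pi_0$ and $1-\E V(\mathrm{SMOTE})\le\beta$.
\end{proposition}

\begin{proof}
Let $\mu_0$ be an equal mixture of $M$ smooth bumps, supported in balls of radius $\varepsilon\le\frac14$ about distinct integer points. Put $\beta'=\beta/(3n)$ and $\mu_1=(1-\beta')\mu_0+\beta'\mathcal N(0,I_d)$. Then $\eta$ is smooth and equals $1$ outside the balls, and \eqref{eq:range} gives the bound on $F$.

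With probability at least $1-n\beta'-n/M$, all minority training points come from the bumps and no other point shares the seed's ball. The segment between the parents then has length at least $\frac12$, and the balls cover at most $2M\varepsilon$ of it. Hence $1-\E V\le\beta/3+n/M+4M\varepsilon$. Choose $M$ large and then $\varepsilon$ small.
\end{proof}

\end{document}
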